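# On the Loss Functions that Allow Efficient Regression in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the losses $\ell(y-f(\mathbf x))$ for which one can match the best function in a ball of a Reproducing Kernel Hilbert Space (RKHS), in polynomial time and under every distribution. Losses are locally Hölder with polynomial growth, and the output may be any randomized predictor. Convexity is not necessary: it suffices that some derivative of even order be nonnegative. For methods that minimize a fixed convex surrogate and round the solution, we characterize the losses that can be handled with polynomial complexity. When $\ell(u)=o(u^2)$, no such method improves on the convex envelope of $\ell$. For arbitrary algorithms we assume that noisy sparse parities are hard. Then a piecewise cubic loss that tends to infinity in both directions is efficiently learnable if and only if its second or its fourth derivative is nonnegative. Moreover, no symmetric monotone loss of sublinear growth is efficiently learnable. For arbitrary algorithms, smooth non-convex losses of at least linear growth are not fully classified.

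## 1 Introduction

In this paper we ask which loss functions can be used efficiently for regression in a ball of an RKHS. Evgeniou and Pontil [12] bounded the $V_\gamma$ dimension of such a ball for the $L_p$ and $\epsilon$-insensitive losses, and suggested extending the computation to general losses. Polynomially many examples are enough for every loss considered here, so the losses differ in the time they require. We present three results.

1. **A tractable class of non-convex losses.** If $\ell^{(2r)}\ge0$ for some $r\ge1$, then $\ell$ is learnable in polynomial time with any bounded kernel. The case $r=1$ is convexity. Non-convex examples are $2|u|^3-3u^2+1$, and the loss $|u|^5-2u^4+2u^2$, which increases with $|u|$.

2. **A characterization for convex machines.** We consider all methods that minimize a fixed convex surrogate over a Hilbert ball and round the solution without increasing the error. A condition on moments decides, for every loss, whether such a method of polynomial complexity exists. If one does, a fixed number of powers of the kernel suffices. For losses that are $o(u^2)$, the best approximation factor is exactly that of the convex envelope.

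3. **Lower bounds for all algorithms.** Assuming that noisy sparse parities are hard, the first result is sharp among piecewise cubic losses that tend to infinity in both directions. Under the same assumption, every symmetric monotone loss of sublinear growth is intractable. This includes the Tukey, Hampel, Cauchy and Welsch losses, and $L_p$ with $p<1$.

Earlier work mostly treats particular losses. Some non-convex problems become convex when the loss or the transfer function is approximated by a polynomial [17, 13], at a cost exponential in the degree. Hardness for learners with arbitrary output is known for halfspaces [15, 17, 19] and for single neurons [11, 13]. The embedding of sparse parities that we use is in the spirit of [13, 15]. For Tukey's loss, [7] gives hardness of finding the best *linear* fit. Limits of convex surrogates are known for the classification error [4, 9] and for a planted regression problem [8]. The result of Daniely, Linial and Shalev-Shwartz [9], which allows any kernel, is the closest to our second result. We know of no earlier classification of losses for this problem.

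Two of our tools are borrowed. The extremal property of Gaussian quadrature goes back to Markov and Krein [14], and is expressed through convex orders in [10]. The transfer of a statement about low-degree moments to all convex programs follows an idea of [6, 18].

Section 2 gives the definitions. Section 3 presents the algorithm. Section 4 treats convex machines and Section 5 arbitrary algorithms. Section 6 discusses what is left open. Three technical lemmas are proved in the Appendix.

## 2 Background and Motivation

Examples $(\mathbf x,y)$ are drawn independently from an unknown distribution on $X\times[-A,A]$, where $A\ge1$. The kernel satisfies $K(\mathbf x,\mathbf x)\le1$, and $\mathcal H_A=\{f:\|f\|_K\le A\}$, so that $|f|\le A$ on $\mathcal H_A$. A bounded bias is covered by using the kernel $(1+K)/2$ and a larger $A$. The expected error of a possibly randomized predictor $g$ is $I[g]=E\,\ell(y-g(\mathbf x))$.

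**Definition 2.1** *A loss is a function $\ell:\mathbb R\to[0,\infty)$ with minimum $0$ and with limits in $(0,\infty]$ at $\pm\infty$, such that for some constants $C,p,\beta>0$,*
$$|\ell(u)-\ell(v)|\le C(1+|u|)^p|u-v|^\beta\qquad\text{whenever }|u-v|\le1 .$$
*It is convex of order $2r$ if its distributional derivative $\ell^{(2r)}$ is a nonnegative measure. It is eventually convex if it tends to infinity in both directions and equals a convex function outside a bounded interval.*

A piecewise polynomial loss (with finitely many pieces) that tends to infinity in both directions is eventually convex. To see this, join its two tails by the maximum of their tangent lines at $\pm U$, with $U$ large.

In statements about running time, $\ell$ is assumed efficiently computable and an arithmetic operation counts as one step.

**Definition 2.2** *A loss is efficiently learnable if there is an algorithm with the following property for the linear kernel on the unit ball of $\mathbb R^d$. Given $A$, $\gamma\in(0,1)$ and examples from any distribution, it returns a randomized predictor $g$ such that, with probability at least $2/3$,*
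$$I[g]\le\inf_{f\in\mathcal H_A}I[f]+\gamma .$$
*Both training and prediction take time polynomial in $d$, $A$ and $1/\gamma$.*

For a measure $\mu$ we write
$$\ell_\mu(y)=\int\ell(y-t)\,\mu(dt).$$
Randomized predictions are probability measures $\alpha$ on $[-\infty,\infty]$, with $\ell$ extended by its limits. These measures form a weakly compact set, on which $\alpha\mapsto\ell_\alpha(y)$ is lower semicontinuous. This gives the following principle.

**(C)** *Consider a family of inequalities $\ell_\alpha(y_i)\le c_i$. If every finite subfamily can be satisfied up to an arbitrarily small error, then a single $\alpha$ satisfies all of them.*

The next definition describes the usual way of dealing with a non-convex loss, which is to pass to other features and to a convex upper bound.

**Definition 2.3** *A convex machine with factor $\rho\ge1$, accuracy $\gamma$ and complexity $B$ has three parts: a convex subset $\Theta$ of the unit ball of a Hilbert space, a surrogate $S(\mathbf x,y,\theta)$ that is convex and $B$-Lipschitz in $\theta\in\Theta$, and a rounding $\alpha(\mathbf x,\theta)$. They must satisfy:*

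*(a) for each $f\in\mathcal H_A$ there is $\theta_f\in\Theta$ with $S(\mathbf x,y,\theta_f)\le\ell(y-f(\mathbf x))+\gamma$ for all $\mathbf x$ and all $|y|\le A$;*

*(b) $\ell_{\alpha(\mathbf x,\theta)}(y)\le\rho\,S(\mathbf x,y,\theta)$ for all $\mathbf x$, $\theta$ and $|y|\le A$.*

*The loss is convexifiable with factor $\rho$ if there is an exponent $c$ such that, for every $\gamma>0$, every kernel and every $A$, such a machine exists with $B\le C_\gamma A^c$.*

Minimizing the expected surrogate and rounding gives error at most $\rho(\inf_{\mathcal H_A}I+\gamma)$. The definition allows any features, vector-valued outputs and any rounding, computable or not. It does not allow the surrogate to be chosen after seeing the data. Section 5 has no such restriction, but needs the following assumption.

**Assumption 2.1 (sparse parities)** *Let $\mathbf z$ be uniform on $\{-1,1\}^n$. In the null case the label $b$ is an independent uniform sign. In the planted case $b=\prod_{j\in J}z_j$ for an unknown set $J$ of size $k$, flipped with probability $1/4$. For every $c$ there is a $k$ such that no algorithm running in time $O(n^c)$ distinguishes the two cases from examples with probability $2/3$.*

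The best known algorithms take time $n^{\Omega(k)}$ [20]. By exhaustive search, $k\ge5$ whenever $c\ge6$.

### 2.1 Why not use the $V_\gamma$ dimension

On $[-2A,2A]$, every loss is within $\gamma$ of a function whose Lipschitz constant is polynomial in $A/\gamma$. The contraction inequality [3] then gives uniform convergence from polynomially many examples. By [1], the $V_\gamma$ dimension is finite for every loss. Hence neither this dimension nor the optimal uniform convergence bounds now available [2] can tell which losses are tractable.

Polynomial approximation does not decide the question either. Approximating $|u|^3$ within $\gamma$ on $[-A,A]$ takes degree of order $A\gamma^{-1/3}$, so the method of [17] needs exponential time for the loss $2|u|^3-3u^2+1$. The next section handles this loss with degree three.

## 3 A simple machine for convexity of higher order

**Theorem 3.1** *A loss that is convex of order $2r$ for some $r\ge1$ is convexifiable with factor $1$ and efficiently learnable. The algorithm works with any kernel, using a number of examples, kernel evaluations and operations polynomial in $A/\gamma$. The exponent depends only on the loss.*

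The machine learns the first $2r-1$ moments of a randomized prediction, and then predicts from the quadrature rule with those moments. For fixed $k$ we write $m(\mu)=(\int t\,d\mu,\dots,\int t^k\,d\mu)$. The first lemma is a discrete form of the Markov–Krein theorem [14]. What matters for learning is that $\alpha$ does not depend on $y$.

**Lemma 3.1** *Let $\ell$ be convex of order $2r$, and let $k=2r-1$. Let $\mu_0$ be a probability measure on a finite set $\Gamma\subset\mathbb R$ with $|\Gamma|\ge2r$. Among the probability measures $\mu$ on $\Gamma$ with $m(\mu)=m(\mu_0)$, let $\alpha$ minimize $\int t^{2r}d\mu$. Then $\ell_\alpha(y)\le\ell_\mu(y)$ for all these $\mu$ and all $y$.*

**Proof.** The dual linear program maximizes $\int q\,d\mu_0$ over polynomials $q$ of degree at most $2r-1$ with $q(t)\le t^{2r}$ on $\Gamma$. Its feasible set contains no line, so the optimum is attained at a vertex, where $2r$ constraints are tight. Therefore
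$$t^{2r}-q(t)=\prod_{z\in Z}(t-z)\ge0\quad\text{on }\Gamma$$
for a set $Z\subseteq\Gamma$ of $2r$ points. By complementary slackness, $\alpha$ is supported on $Z$.

Fix $y$, and let $Q$ be the polynomial of degree at most $2r-1$ that interpolates $F(t)=\ell(y-t)$ on $Z$. The divided differences of $F$ of order $2r$ are nonnegative, by smoothing and the mean value theorem. So for $t\in\Gamma\setminus Z$,
$$F(t)-Q(t)=F[Z,t]\prod_{z\in Z}(t-z)\ge0 .$$
It follows that $\int F\,d\alpha=\int Q\,d\alpha=\int Q\,d\mu\le\int F\,d\mu$. $\square$

**Lemma 3.2** *Fix $k$ and $\rho$. Suppose that for every finite $\Gamma$ with more than $k$ points, and every probability measure $\mu_0$ on $\Gamma$, there is an $\alpha$ with $\ell_\alpha\le\rho\,\ell_\mu$ for all probability measures $\mu$ on $\Gamma$ that satisfy $m(\mu)=m(\mu_0)$. Then there is a convex machine with factor $\rho$ and complexity polynomial in $A/\gamma$, built from the kernels $K,K^2,\dots,K^k$.*

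**Proof.** We may assume $A\ge k$. Let $U$ be uniform on $\{0,\dots,k\}$. The Vandermonde matrix is invertible, so there is $c_k>0$ such that every vector within $\|\cdot\|_1$-distance $c_k$ of $m(U)$ equals $m(U')$ for a probability measure $U'$ on $\{0,\dots,k\}$. Put
$$\Lambda=1+\max_{|u|\le2A}\ell(u),\qquad \eta=\frac{\gamma}{2\Lambda},\qquad B_0=\frac{2\Lambda}{c_k\eta}.$$
Let $\Gamma\subset[-A,A]$ be a grid containing $0,\dots,k$. For $\mathbf v\in\mathbb R^k$ define
$$S(y,\mathbf v)=\frac\gamma2+\min_\mu\Big\{\ell_\mu(y)+B_0\|\mathbf v-m(\mu)\|_1\Big\},\tag{1}$$
where $\mu$ ranges over probability measures on $\Gamma$. This function is convex and $B_0$-Lipschitz in $\mathbf v$ for the norm $\|\cdot\|_1$.

The parameter is $\theta=(g_1,\dots,g_k)$, where $g_j$ lies in the ball of radius $A^j$ of the RKHS of $K^j$. The surrogate is (1) at $\mathbf v=(g_1(\mathbf x),\dots,g_k(\mathbf x))$. After the parameter set is rescaled into a unit ball, the Lipschitz constant is polynomial in $A/\gamma$.

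For (a), take $\theta_f=(f,f^2,\dots,f^k)$, which is allowed because $\|f^j\|_{K^j}\le\|f\|_K^j$. In (1), use the point mass at the grid point nearest to $f(\mathbf x)$. By the Hölder condition, a grid of size polynomial in $A/\gamma$ makes the additional error at most $\gamma/2$.

To round $\mathbf v$, choose a probability measure $\nu$ on $\Gamma$ minimizing $\|\mathbf v-m(\nu)\|_1$. Let $\alpha$ be given by the hypothesis for $\mu_0=(\nu+\eta U)/(1+\eta)$.

For (b), fix $y$ and let $\mu$ attain the minimum in (1). Then $\|m(\nu)-m(\mu)\|_1\le2\|\mathbf v-m(\mu)\|_1$. There are two cases.

- If $\|m(\nu)-m(\mu)\|_1\le c_k\eta$, then $(\mu+\eta U')/(1+\eta)$ has the moments of $\mu_0$ for a suitable $U'$. Hence $\ell_\alpha(y)\le\rho(\ell_\mu(y)+\eta\Lambda)\le\rho\,S(y,\mathbf v)$.
- Otherwise $S(y,\mathbf v)\ge B_0c_k\eta/2=\Lambda$, while $\ell_\alpha(y)\le\rho\,\ell_{\mu_0}(y)\le\rho\Lambda$. $\square$

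**Proof of Theorem 3.1.** The two lemmas give a machine with factor $1$ and complexity $B$ polynomial in $A/\gamma$. The surrogate, a subgradient of it, and the rounding are all obtained from linear programs in standard form with polynomially many variables and $O(r)$ equations. These can be solved by enumerating bases.

For a convex $B$-Lipschitz objective on a closed convex subset of a unit ball, $N$ steps of projected stochastic subgradient descent give an averaged iterate with expected excess $O(B/\sqrt N)$ [16, Chapter 14]. Here the iterates are kernel expansions over the examples, and projection rescales each $g_j$. With $N=O(B^2/\gamma^2)$, Markov's inequality shows that the excess is at most $\gamma$ with probability $2/3$. By (b) and (a), the rounded predictor then has error at most $\inf_{\mathcal H_A}I+2\gamma$. Replacing $\gamma$ by $\gamma/2$ completes the proof. $\square$

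## 4 A characterization for convex machines

The construction of Lemma 3.2 turns out to be as general as any convex machine. Consider the following condition.

**(D$_k$)** *For every finitely supported probability measure $\mu_0$ on $\mathbb R$, there is an $\alpha$ such that $\ell_\alpha\le\rho\,\ell_\mu$ for all finitely supported probability measures $\mu$ with the same first $k$ moments as $\mu_0$.*

**Theorem 4.1** *A loss is convexifiable with factor $\rho$ if and only if (D$_k$) holds for some $k$.*

**Proof.** Sufficiency is Lemma 3.2. For necessity, let $k$ be an integer at least as large as the exponent $c$. Take labels $y_1,\dots,y_N$ and finitely supported probability measures $\mu_1,\dots,\mu_N$ on $[-M,M]$ with the same first $k$ moments. By (C), it suffices to find for each $\gamma>0$ an $\alpha$ with
$$\ell_\alpha(y_i)\le\rho\big(\ell_{\mu_i}(y_i)+2\gamma\big)\qquad(i\le N).$$

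Let $A\to\infty$ and $n=\lceil A^4\rceil$, and take a machine for the linear kernel in $\mathbb R^n$. For $\mathbf u\in\{-1,1\}^n$, the function $f_{\mathbf u}(\mathbf x)=A\langle\mathbf u,\mathbf x\rangle/\sqrt n$ lies in $\mathcal H_A$. Expand its parameter in characters:
$$\theta_{f_{\mathbf u}}=\sum_{J\subseteq[n]}\hat\theta_J\prod_{j\in J}u_j,\qquad\sum_J\|\hat\theta_J\|^2\le1 .$$

Given $\mathbf z\in\{-1,1\}^n$ and $i$, draw $t$ from $\mu_i$. Then draw independent signs $u_j$ with means $z_jt/A$. Let $\theta_i(\mathbf z)\in\Theta$ be the expectation of $\theta_{f_{\mathbf u}}$, so that
$$\theta_i(\mathbf z)=\sum_J\Big(\int(t/A)^{|J|}\,d\mu_i\Big)\hat\theta_J\prod_{j\in J}z_j .$$
The terms with $|J|\le k$ do not depend on $i$. By Parseval's identity, $E_{\mathbf z}\|\theta_i(\mathbf z)-\theta_1(\mathbf z)\|^2\le4(M/A)^{2k+2}$. So there is a $\mathbf z$ at which all $N$ differences are $O(A^{-k-1})=o(1/B)$.

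Put $\mathbf x=\mathbf z/\sqrt n$ and $\alpha=\alpha(\mathbf x,\theta_1(\mathbf z))$. Using (b), the Lipschitz bound, convexity and (a), in that order,
$$\rho^{-1}\ell_\alpha(y_i)\le S(\mathbf x,y_i,\theta_i(\mathbf z))+o(1)\le E\,\ell(y_i-f_{\mathbf u}(\mathbf x))+\gamma+o(1).$$
Given $t$, the variable $f_{\mathbf u}(\mathbf x)$ has mean $t$ and is sub-Gaussian with variance parameter $A^2/n\to0$. Since $\ell$ is continuous and of polynomial growth, the last expectation tends to $\ell_{\mu_i}(y_i)$. $\square$

For losses of moderate growth the condition can be solved explicitly. Let $\ell^{**}$ be the largest convex function below $\ell$.

**Theorem 4.2**

1. *A loss with $\ell(u)=o(u^2)$ is convexifiable with factor $\rho$ if and only if $\ell\le\rho\,\ell^{**}$.*
2. *An eventually convex loss with $\ell(u)=o(u^4)$ is convexifiable with factor $1$ if and only if it is convex of order $2$ or $4$.*

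We use two lemmas from the Appendix. The first says that moments beyond the growth of the loss are of no use.

**Lemma 4.1** *If $\ell(u)=o(u^{2s})$ for an integer $s\ge1$, and (D$_k$) holds for some $k$, then (D$_{2s-1}$) holds.*

The second says that, for a non-convex loss, a prediction with small spread can hardly be improved for all labels at once.

**Lemma 4.2** *Let $\ell$ be eventually convex but not convex. Let $\mu_h$ be the law of $hT$, where $T$ takes finitely many values and has mean zero. Suppose that $D_h=\ell_{\mu_h}-\ell_{\alpha_h}\ge0$ everywhere. Then, for every bounded interval $Y$ and every $\delta>0$, as $h\to0$,*
$$\int_YD_h(y)\,dy=O(h^4),\qquad\alpha_h(|a|>\delta)=O(h^4).$$

**Proof of part 1.** If $\ell\le\rho\,\ell^{**}$, use the surrogate $\ell^{**}(y-f(\mathbf x))$ and predict $f(\mathbf x)$.

Conversely, Theorem 4.1 and Lemma 4.1 give an $\alpha$ with $\ell_\alpha\le\rho\,\ell_\mu$ for all finitely supported $\mu$ of mean zero. In particular $\ell_\alpha\le\rho\,\ell$. The zero set $Z$ of $\ell$ is compact and nonempty, and for $y\in Z$ we get $y-a\in Z$ for $\alpha$-almost every $a$. Taking $y=\max Z$ and $y=\min Z$ shows that $\alpha$ is the point mass at $0$. Hence $\ell(y)\le\rho\inf_\mu\ell_\mu(y)=\rho\,\ell^{**}(y)$. $\square$

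**Proof of part 2.** Sufficiency is Theorem 3.1. Conversely, suppose that $\ell$ is convexifiable with factor $1$ and is not convex. Then (D$_3$) holds. For $s\ge h$, the measures
$$\mu_h=\tfrac12(\delta_h+\delta_{-h}),\qquad\mu_{h,s}=\Big(1-\frac{h^2}{s^2}\Big)\delta_0+\frac{h^2}{2s^2}(\delta_s+\delta_{-s})$$
have the same first three moments. So there is an $\alpha_h$ with $\ell_{\alpha_h}\le\min(\ell_{\mu_h},\ell_{\mu_{h,s}})$.

Let $\psi\ge0$ be smooth with compact support, and put $G(t)=\int\psi(y)\ell(y-t)\,dy$. By Lemma 4.2,
$$\int G\,d\mu_h=\int G\,d\alpha_h+O(h^4)\le\int G\,d\mu_{h,s}+O(h^4).$$
Subtract $G(0)$, divide by $h^2$, and let $h\to0$. This gives
$$G''(0)\le\frac{G(s)+G(-s)-2G(0)}{s^2}\qquad\text{for all }s>0 .$$
Expanding at $s=0$ yields $0\le G^{(4)}(0)=\int\psi^{(4)}\ell$. Since $\psi$ is arbitrary, $\ell$ is convex of order $4$. $\square$

## 5 Lower bounds for all algorithms

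**Theorem 5.1** *Under Assumption 2.1, a loss is not efficiently learnable in each of the following cases.*

1. *It is even, nondecreasing in $|u|$, and $\liminf_{u\to\infty}\ell(u)/u=0$.*
2. *It is eventually convex, but is neither convex nor twice continuously differentiable.*
3. *It is piecewise cubic, tends to infinity in both directions, and is not convex of order $2$ or $4$.*

*In these cases no algorithm runs in time $C(\gamma)(dA)^c$, for any function $C$ and any constant $c$.*

Let $z_1,\dots,z_k$ be independent uniform signs, and let $\mu_h$ be the law of $h\sum_jz_j$. Put
$$\Delta_h(y)=E\Big[z_1\cdots z_k\;\ell\Big(y-h\sum_jz_j\Big)\Big].$$
Up to sign, $2^k\Delta_h$ is the $k$-th central difference of $\ell$ with step $2h$. All three parts follow from one necessary condition.

**Lemma 5.1** *Under Assumption 2.1, suppose that $\ell$ is learnable in time $C(\gamma)(dA)^c$. Then there is $k\ge5$ such that, for every $h>0$, some $\alpha_h$ satisfies*
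$$D_h:=\ell_{\mu_h}-\ell_{\alpha_h}\ge\tfrac12|\Delta_h|\quad\text{everywhere.}\tag{2}$$

**Proof.** Take $k$ from the assumption for the exponent $2c+6$. Condition (2) consists of the inequalities $\ell_\alpha(y)\le\ell_{\mu_h}(y)+\frac b2\Delta_h(y)$, for $y\in\mathbb R$ and $b=\pm1$. Suppose that it cannot be met for some $h$.

By (C), there are finitely many pairs $(y_i,b_i)$ and a $\delta>0$ such that every $\alpha$ violates one of the corresponding inequalities by at least $\delta$. For finitely supported $\alpha$ on $\mathbb R$, the vectors of violations form a convex set. Separating it from the orthant $\{v_i<\delta\text{ for all }i\}$ gives a probability vector $(p_i)$ with
$$H:=\inf_{a\in\mathbb R}\sum_ip_i\,\ell(y_i-a)\ \ge\ \delta+\sum_ip_i\Big(\ell_{\mu_h}(y_i)+\frac{b_i}2\Delta_h(y_i)\Big).\tag{3}$$
Discard the indices with $p_i=0$. None of these constants depends on $n$.

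To produce a regression example, draw $i$ with probability $p_i$. Draw parity examples $(\mathbf z,b)$ until $b=b_i$, which takes two draws on average. Output $(\mathbf z/\sqrt n,\,y_i)$. Run the learner with $d=n$, $A=h\sqrt{kn}$ and $\gamma=\min(\delta,1)/2$. For large $n$ the labels lie in $[-A,A]$.

In the planted case, the density of $\mathbf z$ given $i$ is $1+\frac{b_i}2\prod_{j\in J}z_j$. The function $f(\mathbf x)=h\sqrt n\sum_{j\in J}x_j$ lies in $\mathcal H_A$, and (3) says that $I[f]\le H-\delta$. So with probability $2/3$ the learned predictor has error at most $H-\delta/2$.

In the null case $y$ is independent of $\mathbf x$, so every predictor has error at least $H$. This remains true if the loss is truncated at $H/\min_ip_i$, because a single truncated term already contributes $H$ to the sum defining $H$.

Truncation can only lower the error in the planted case. The truncated error can be estimated within $\delta/8$, with high constant probability, from $O(1)$ fresh examples. A constant number of repetitions therefore distinguishes the two cases in time $O(n^{2c+6})$, which contradicts the assumption. $\square$

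Assume now that such a learner exists, and fix $k$ and $\alpha_h$ as in the lemma.

**Proof of part 1.** Let $\pi\ge0$ be smooth, even, nonincreasing in $|y|$, supported in $[-1,1]$, and equal to $1$ near $0$. Put
$$R_W(a)=\int\ell(y-a)\,\pi(y/W)\,dy .$$
The sublevel sets of $\ell$ and the superlevel sets of $\pi$ are symmetric intervals. Hence $R_W$ attains its minimum over $[-\infty,\infty]$ at $0$. Integrating (2) gives
$$\tfrac12\int|\Delta_h(y)|\,\pi(y/W)\,dy\le\int\big(R_W-R_W(0)\big)\,d\mu_h\le\frac{kh^2}2\sup_{|a|\le kh}|R_W''(a)| .$$
Moving both derivatives onto $\pi$ bounds the supremum by $O(\ell(W+kh)/W)$. This tends to zero along a sequence $W\to\infty$. Thus $\Delta_h\equiv0$ for every $h$, and $\ell$ is a polynomial. The growth condition makes it constant, which Definition 2.1 excludes. $\square$

For part 2 we need a standard inverse theorem of approximation theory. A proof is included in the Appendix.

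**Lemma 5.2** *If $\int_Y|\Delta_h|=O(h^4)$ as $h\to0$ for every bounded interval $Y$, then $\ell$ is twice continuously differentiable.*

**Proof of part 2.** By (2) and Lemma 4.2, the hypothesis of Lemma 5.2 holds. So $\ell$ is twice continuously differentiable, a contradiction. $\square$

**Proof of part 3.** By part 2 we may assume that $\ell$ is twice continuously differentiable. Then $\ell^{(4)}=\sum_iw_i\delta_{u_i}$, where the $u_i$ are the knots. Some weight is negative, since $\ell$ is not convex of order $4$. Some weight is also positive. Otherwise $\ell''$ would be concave and nonconstant, and $\ell$ would be unbounded below.

Say $w_1>0>w_2$, and put
$$\tilde\ell(u)=|w_2|\,\ell(u_1+u)+w_1\,\ell(u_2+u),$$
$$\tilde D(y)=|w_2|\,D_h(u_1+y)+w_1\,D_h(u_2+y)=\int\tilde\ell(y-a)\,(\mu_h-\alpha_h)(da).$$
The two knots cancel, so $\tilde\ell$ is a single cubic on some interval $[-3\delta,3\delta]$. We estimate $\tilde D$ at $y_h=-(k-1)h$ in two ways, for small $h$.

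Near $u_1$, the loss is a cubic plus $w_1(u-u_1)_+^3/6$. The cubic does not contribute to $\Delta_h$, because $k\ge5$. At the point $u_1+y_h$, the second summand contributes only through the term $z_1=\dots=z_k=-1$. Hence $|\Delta_h(u_1+y_h)|=2^{-k}w_1h^3/6$. By (2),
$$\tilde D(y_h)\ge c'h^3\tag{4}$$
for a constant $c'>0$.

Now let $\psi$ be a smooth signed function, supported in $[-\delta,\delta]$, with integral $1$ and with vanishing moments of orders $1$, $2$ and $3$. Convolution with $\psi$ reproduces cubics. So $e=\tilde\ell-\psi*\tilde\ell$ is bounded on $\mathbb R$ and vanishes on $[-2\delta,2\delta]$. For $kh\le\delta$,
$$\tilde D(y_h)=(\psi*\tilde D)(y_h)+\int e(y_h-a)\,(\mu_h-\alpha_h)(da)\le\|\psi\|_\infty\int_{-2\delta}^{2\delta}\tilde D+\|e\|_\infty\,\alpha_h(|a|>\delta).$$
By Lemma 4.2 the right side is $O(h^4)$, which contradicts (4). $\square$

**Corollary 5.1** *Under Assumption 2.1:*

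1. *For a piecewise cubic loss that tends to infinity in both directions, the following are equivalent: it is efficiently learnable; it is convexifiable with factor $1$; it is convex of order $2$ or $4$.*
2. *A piecewise cubic loss that is even and nondecreasing in $|u|$ is efficiently learnable if and only if it is convex.*
3. *For $p>0$ and $\epsilon\ge0$, the loss $(|u|-\epsilon)_+^p$ is efficiently learnable if and only if $p\ge1$.*

**Proof.** Part 1 combines Theorems 3.1, 4.2 and 5.1. In part 2, a bounded loss is not convex and falls under Theorem 5.1(1), while an unbounded one falls under part 1. If such a loss is convex of order $4$, then $\ell''$ is convex and even, so $\ell''\ge\ell''(0)\ge0$ and $\ell$ is convex. Part 3 follows from Theorems 3.1 and 5.1(1). $\square$

## 6 Conclusion

All the losses considered here have finite $V_\gamma$ dimension, but they differ in their computational cost. Convexity is the first of a sequence of sufficient conditions, one for each even order. The conditions cannot be mixed. For example, $|u|$ and $2|u|^3-3u^2+1$ are both efficiently learnable. Under Assumption 2.1 their sum, shifted to have minimum zero, is not, by Theorem 5.1(2).

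The assumption is not needed for learners that use polynomially many statistical queries of inverse polynomial tolerance. For the distributions in Lemma 5.1, a bounded query differs from its null value by a Fourier coefficient at $J$ of a bounded function. By Parseval's identity, this difference exceeds $\tau$ for only $O(\tau^{-2})$ of the $\binom nk$ sets $J$, which is the standard argument of [5].

For convex machines, Theorem 4.1 covers every loss. For arbitrary algorithms our classification is incomplete. The main open case is a smooth non-convex loss of linear growth. Theorem 4.2 rules out every convex machine with factor $1$ and polynomial complexity for such a loss, but an algorithm that adapts its features to the distribution of $\mathbf x$ might still learn it.

## Appendix

### Proof of Lemma 4.1

We may assume $k\ge2s$. Let $\mu_1,\dots,\mu_N$ be finitely supported with the same first $2s-1$ moments, and let $y_1,\dots,y_N$ be labels. For large $M$, solve the Vandermonde systems
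$$\sum_{l=1}^{k+1}c_{il}\,l^{\,j}=M^{-j}\int t^j\,d(\mu_1-\mu_i),\qquad j=0,\dots,k .$$
The right side vanishes for $j<2s$. Hence $|c_{il}|\le CM^{-2s}$, with $C$ independent of $M$. The probability measures
$$\mu_i'=\frac{\mu_i+\sum_l(CM^{-2s}+c_{il})\,\delta_{Ml}}{1+(k+1)CM^{-2s}}$$
have the same first $k$ moments. So (D$_k$) gives an $\alpha$ with $\ell_\alpha(y_i)\le\rho\,\ell_{\mu_i'}(y_i)$ for all $i$. Since $\ell(u)=o(u^{2s})$, we have $\ell_{\mu_i'}(y_i)\to\ell_{\mu_i}(y_i)$ as $M\to\infty$. The lemma follows from (C). $\square$

### Proof of Lemma 4.2

Write $\ell=\ell_1+b$, where $\ell_1$ is convex and $b$ is continuous with compact support. The loss grows at least linearly in both directions, and $\ell_{\alpha_h}(0)<\infty$. So $\alpha_h$ is a measure on $\mathbb R$ with a finite mean $\bar a$.

*Step 1: $\bar a=0$.* Suppose $\bar a<0$. Let $\mu_h$ be supported in $[-\tau,\tau]$, and let $s$ be the right derivative of $\ell_1$. As $y\to+\infty$, Jensen's inequality gives
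$$\ell_{\alpha_h}(y)\ge\ell_1(y-\bar a)-o(1)\ge\ell_1(y)+|\bar a|\,s(y)-o(1).$$
Since $\mu_h$ has mean zero, for large $y$ we also have
$$\ell_{\mu_h}(y)\le\ell_1(y)+\tau\big(s(y+\tau)-s(y-\tau)\big).$$
The function $s$ is nondecreasing, eventually positive and polynomially bounded. Therefore $s(y+\tau)/s(y-\tau)\to1$ along some sequence $y\to\infty$. Along this sequence, the two displays contradict $D_h\ge0$. The case $\bar a>0$ is the same, with $y\to-\infty$.

*Step 2: a weight with a degenerate convex risk.* For a weight $\pi$, put $R_\pi(a)=\int\ell(y-a)\pi(y)\,dy$. We construct a continuous $\pi>0$ such that $R_\pi$ is smooth and strictly convex, and $R_\pi''(0)=0$.

Let $\pi_W(y)=1/\cosh(y/W)$, with $W\ge1$. Then $|\pi_W''|\le\pi_W/W^2$, and $e^{-|u|}\le\pi_W(a+u)/\pi_W(a)\le e^{|u|}$. Hence
$$R_{\pi_W}''(a)\ge\pi_W(a)\Big(\int e^{-|u|}\,\ell_1''(du)-W^{-2}\int e^{|u|}|b(u)|\,du\Big).$$
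The measure $\ell_1''$ is nonnegative and nonzero. So we can fix $W$ and $c>0$ such that $R_{\pi_W}''\ge c\,\pi_W$.

Since $\ell$ is not convex, $R_\varphi$ is not convex for a sufficiently narrow Gaussian density $\varphi$. Also $R_\varphi''(a)\ge\int b(u)\varphi''(a+u)\,du$, and this integral is $o(\pi_W(a))$ as $|a|\to\infty$. So the ratio $-R_\varphi''/R_{\pi_W}''$ attains a positive maximum $\kappa$.

For $\pi=\varphi+\kappa\,\pi_W$, the function $R_\pi''$ is nonnegative and has a zero. Translate $\pi$ so that this zero is at the origin. The function $R_\pi$ is real analytic, because $\pi$ extends to a strip with exponential decay. It is not affine, because it tends to infinity in both directions. Hence it is strictly convex.

*Step 3: conclusion.* Put $\tilde R(a)=R_\pi(a)-R_\pi(0)-R_\pi'(0)\,a\ge0$. Since $R_\pi''$ attains its minimum value $0$ at the origin, $\tilde R(a)=O(a^4)$ there. Both $\mu_h$ and $\alpha_h$ have mean zero, so Tonelli's theorem gives
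$$\int\pi D_h\,dy+\int\tilde R\,d\alpha_h=\int\tilde R\,d\mu_h=O(h^4).$$
Both terms on the left are nonnegative. The weight $\pi$ is bounded away from zero on $Y$, and $\tilde R$ is bounded away from zero on $\{|a|>\delta\}$. This proves both estimates. $\square$

### Proof of Lemma 5.2

Let $\chi$ be smooth, supported in $[1,2]$, with integral $1$. Define
$$P_h\ell(u)=\sum_{j=1}^k(-1)^{j+1}\binom kj\int\ell(u+jhs)\,\chi(s)\,ds .$$
The operator $P_h$ is convolution with $h^{-1}\zeta(\cdot/h)$, for a fixed smooth $\zeta$ with compact support. The function $\ell-P_h\ell$ is, up to sign, an average of $k$-th differences of $\ell$ with steps in $[h,2h]$. So it is $O(h^4)$ in $L_1$ on every bounded interval.

Convolutions commute, so
$$P_h\ell-P_{h/2}\ell=P_h(\ell-P_{h/2}\ell)-P_{h/2}(\ell-P_h\ell).$$
Placing three derivatives on the outer convolutions shows that $(P_h\ell-P_{h/2}\ell)'''$ is $O(h)$ in $L_1$ on bounded intervals. Summing over $h=2^{-i}$ shows that $\ell'''$ is locally integrable. Hence $\ell''$ is continuous. $\square$
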